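\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\db}{\bar\delta}
\newcommand{\du}{\delta_u}
\newcommand{\dl}{\delta_-}

\begin{document}

\title{\LARGE\bf Exact Region of Attraction of the Improved Swing Equation\\ for a Generator on an Infinite Bus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The improved swing equation retains the rotor speed that the conventional equation freezes at its nominal value. We study its region of attraction in two scenarios. For lossless networks operating at a nondegenerate minimum of the potential energy, we give an estimate that holds for any positive damping. For a single machine on an infinite bus, we determine the region exactly, for all positive inertias and dampings and every positive input below the line capacity. In the latter scenario, two damping thresholds decide whether almost all solutions starting at or above nominal speed resynchronize. One of them has no conventional counterpart, and a time-reversal symmetry locates it in closed form up to a factor $1.061$ in the inertia.
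\end{abstract}

\section{Introduction}
As power systems lose inertia, disturbances cause larger frequency excursions, and models derived for nearly constant speed become harder to justify. This matters most in transient stability, where one asks from which states a generator returns to its operating point.

The \emph{improved swing equation} of Zhou and Ohsawa \cite{ZO} drops the constant-speed approximation; see \cite{KRP} for a recent derivation. Monshizadeh, De Persis, Monshizadeh and van der Schaft \cite[Theorem 3]{M16} gave an inner estimate of its region of attraction in the \emph{Single Machine Infinite Bus} (SMIB) case. They assume sufficiently large damping and an input below $2/\pi$ times the line capacity, and leave multi-machine systems for future work. Later papers prove local stability of islanded networks \cite{M17} and estimate the region of attraction under a constant load \cite{M18}. Sufficient conditions for almost global stability are known for a different, torque-driven model with stator dynamics \cite{NW,BSOE}. To our knowledge, the estimate in \cite{M16} is the best available for the improved SMIB model. In contrast, the phase portrait of the conventional model has been known since Tricomi \cite{T} and Amerio \cite{A}.

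In this paper, we remove both assumptions of \cite{M16} and replace the estimate by the exact region. Section II fixes the model. Section III treats lossless networks and gives an estimate which, for one machine, strictly contains that of \cite{M16}. Section IV determines the exact SMIB region of attraction and gives a necessary and sufficient condition for resynchronization from almost all states at or above nominal speed. It also bounds the error of the conventional model in the critical damping and, for severe faults and damping that excludes stall, in the critical clearing time. Section V gives examples.

We borrow three classical ideas: the closest unstable equilibrium method \cite{WW,CT}, the comparison of separatrices \cite{T,A}, and the rescaling of time at a singular set, whose role in stability boundaries is explained in \cite{VSZ}. The main new ingredients are a barrier function that accounts for the damping, and a symmetry that exchanges standstill with nominal speed.

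\section{The Improved Swing Equation and Its Energy}
With inertia $J>0$, damping $D_d>0$, nominal speed $\omega^*$, input $P_m$ and line capacity $\gamma$, the SMIB model reads
\begin{align*}
&\dot\delta=\omega-\omega^*,\\
&J\omega\dot\omega+D_d\omega(\omega-\omega^*)=P_m-\gamma\sin\delta .
\end{align*}
We assume only $0<P_m<\gamma$. Take $\omega^*t$ as the time and set
\[
w=\frac{\omega}{\omega^*},\quad m=\frac{J\omega^{*3}}{\gamma},\quad
d=\frac{D_d\omega^{*2}}{\gamma},\quad p=\frac{P_m}{\gamma}.
\]
With $f(\delta)=\sin\delta-p$ and $g(w)=w(w-1)$ we obtain
\begin{equation}\label{smib}
\dot\delta=w-1,\qquad mw\dot w+d\,g(w)=-f(\delta),
\end{equation}
on $\R\times(0,\infty)$. A solution \emph{stalls} if $w\to0$ in finite time. The conventional model is
\begin{equation}\label{conv}
\dot\delta=w-1,\qquad m\dot w+d(w-1)=-f(\delta).
\end{equation}

Let $\db=\arcsin p$, $\du=\pi-\db$, $\dl=\du-2\pi$ and $q=1-p$. Then $f<0$ on $(\dl,\db)$ and $f>0$ on $(\db,\du)$. The potential $U(\delta)=\int_{\db}^{\delta}f$ satisfies
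\[
c_u:=U(\du)=2U(\tfrac\pi2)=2\cos\db-(\pi-2\db)p .
\]
Moreover, $U(\dl)=c_u+2\pi p$, and $U\le c_u$ on $[\db,\infty)$. Separating the variables in the undamped equation suggests the kinetic term
\[
K(w)=\int_1^w g=\tfrac12(w-1)^2+\tfrac13(w-1)^3 .
\]
It decreases from $1/6$ to $0$ on $[0,1]$ and increases on $[1,\infty)$. Along \eqref{smib}, the energy $H=mK+U$ obeys $\dot H=-d\,w(w-1)^2$.

In this notation, \cite[Theorem 3]{M16} uses $V=\frac m2(w-1)^2+U$. It states that, if $d>1$ and $p<2/\pi$, the set
\[
\Omega_0=\Big\{|\delta|\le\pi,\ V\le\min\big(\tfrac m2(1-\tfrac1d)^2,\tfrac12c_u\big)\Big\}
\]
is attracted to $(\db,1)$.

\section{Synchronous Generators\\ Connected to a Lossless Network}
In the first scenario, $n$ machines and an infinite bus with angle $\delta_0=0$ are joined by lines of capacities $b_{ij}=b_{ji}\ge0$. With $m_i,d_i>0$, the dynamics are
\begin{equation}\label{net}
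\begin{aligned}
&\dot\delta_i=w_i-1,\qquad m_iw_i\dot w_i+d_ig(w_i)=-f_i(\delta),\\
&f_i(\delta)=\textstyle\sum_{j\ne i}b_{ij}\sin(\delta_i-\delta_j)-p_i .
\end{aligned}
\end{equation}

\subsection{Stability}
Let $f_i=\partial U/\partial\delta_i$. We assume that $\db\in\R^n$ is a critical point of $U$ with positive definite Hessian, and set $U(\db)=0$. Each $f_i$ takes positive values near $\db$, so its upper bound $q_i:=\sum_{j\ne i}b_{ij}-p_i$ is positive.

For $c>0$, let $W_c$ be the component of $\{U<c\}$ containing $\db$. Let $c_u$ be the supremum of those $c$ for which $W_c$ contains no other critical point. It is positive by the Hessian condition and finite by periodicity of $\nabla U$. For \eqref{smib} it agrees with the earlier definition.

\begin{lemma}\label{l:well}
If $0<c<c_u$, then $W_c$ is bounded and $U\ge0$ on $W_c$.
\end{lemma}
\begin{proof}
The flow $\dot x=-\nabla U(x)$ leaves $W_c$ forward invariant. Let $\mathcal B$ be the open set of points of $W_c$ that it attracts to $\db$, and let $B\subset\mathcal B$ be a closed ball around $\db$.

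We claim that $|\nabla U|\ge\eta>0$ on $W_c\setminus B$. Otherwise, by periodicity, points of $W_c\setminus B$ come arbitrarily close to critical points. Since $U$ is globally Lipschitz, every $W_{c'}$ with $c'>c$ then contains a critical point other than $\db$, contradicting $c<c_u$.

On $\mathcal B$ we have $0\le U<c$, so each point of $\mathcal B$ reaches $B$ within time $c/\eta^2$. Hence $\mathcal B$ is bounded and relatively closed in $W_c$. By connectedness, $\mathcal B=W_c$.
\end{proof}

To measure the energy that machine $i$ needs in order to stall, define
\begin{equation}\label{Lambda}
\Lambda_i(w)=\frac16+\int_0^w\frac{d_i\,g(z)^2}{q_i+d_i\,g(z)}\,\mathrm dz .
\end{equation}
We set $\Lambda_i(w)=\infty$ if the denominator is nonpositive at some $z\in(0,w]$.

\begin{theorem}\label{th:net}
Let $H=U(\delta)+\sum_im_iK(w_i)$, with $\db$ as above.

(i) Every solution of \eqref{net} starting in
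\begin{align*}
\Omega=\{(\delta,w):\ &\delta\in W_{c_u},\ H<c_u,\\
&w_i>0\text{ and }H<m_i\Lambda_i(w_i)\text{ for all }i\}
\end{align*}
exists for all $t\ge0$ and converges to $(\db,\mathbf 1)$.

(ii) The set $\{\delta\in W_c,\ w\in(0,\infty)^n,\ H<c\}$ is attracted to $(\db,\mathbf 1)$ if and only if $c\le\min(c_u,\frac16\min_im_i)$.
\end{theorem}
\begin{proof}
(i) Choose $c<c_u$ with $H(0)<c$ and $\delta(0)\in W_c$. We have
\[
\dot H=-\textstyle\sum_jd_jw_j(w_j-1)^2\le0,
\]
so $\delta$ stays in $W_c$. By Lemma \ref{l:well}, $H\ge m_iK(w_i)$ and the solution is bounded. To keep $w_i$ away from zero, we use
\begin{equation}\label{dec}
m_iw_i\dot w_i\ge-\big(q_i+d_ig(w_i)\big).
\end{equation}
If $\Lambda_i(w_i)=\infty$ at some time, then $w_i\ge z$ for some $z>0$ with $q_i+d_ig(z)\le0$. By \eqref{dec} and the comparison principle, $w_i\ge z$ from then on. Otherwise \eqref{dec} gives, at all times,
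\[
\frac{\mathrm d}{\mathrm dt}\big(H-m_i\Lambda_i\big)
\le-d_iw_i(w_i-1)^2+\frac{d_ig(w_i)^2}{w_i}=0 .
\]
Thus $\Lambda_i(w_i)-K(w_i)$ stays above a positive constant, whereas it tends to zero as $w_i\to0$.

The solution therefore remains in a compact subset of the state space. By LaSalle's principle it approaches an invariant set on which $w=\mathbf 1$, and hence $\nabla U=0$. The only critical point in the closure of $W_c$ is $\db$.

(ii) Sufficiency follows from (i), since $\Lambda_i\ge1/6$. If $c>c_u$, the set contains another equilibrium. If $c>m_i/6$, take $\delta(0)$ near $\db$ with $f_i(\delta(0))>0$, and take $w_i(0)=\varepsilon$ and $w_j(0)=1$ for $j\ne i$. This point belongs to the set. For small $\varepsilon$, on a time interval independent of $\varepsilon$ and as long as $w_i>0$, the other speeds stay near $1$ and
\[
\tfrac{m_i}{2}\tfrac{\mathrm d}{\mathrm dt}w_i^2=-f_i-d_ig(w_i)\le-\tfrac12f_i(\delta(0)).
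\]
Hence machine $i$ stalls if $\varepsilon$ is small enough.
\end{proof}

\begin{corollary}\label{c:contain}
For \eqref{smib} with $d>1$ and $p<2/\pi$, we have $\Omega_0\subsetneq\Omega$.
\end{corollary}
\begin{proof}
Let $(\delta,w)\in\Omega_0$. On $[\du,\pi]$ we have $U\ge U(\pi)=\frac12c_u+1-\frac\pi2p>\frac12c_u$. Hence $\dl<\delta<\du$ and $\delta\in W_{c_u}$. Since $|w-1|\le1-1/d$,
\[
H=V+\tfrac m3(w-1)^3\le\tfrac53V<c_u .
\]
If $\Lambda(w)$ is finite, the function $L(z)=\Lambda(z)-\frac13(z-1)^3$ satisfies
\[
L'(z)=(z-1)^2\,\frac{d\,z-q}{q+d\,g(z)}\ge0\quad\text{on }[1/d,w].
\]
As $\Lambda(1/d)>K(1/d)$, we get $L(w)>\frac12(1-1/d)^2\ge V/m$, that is, $H<m\Lambda(w)$. The inclusion is strict because $\Omega_0$ is compact and $\Omega$ is open.
\end{proof}

\subsection{Islanded Operation}
Now remove the bus, and let $n\ge2$ machines have physical net inputs $P_i$ and dampings $D_i$. As in \cite{M17}, assume
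\[
\Delta=\omega^{*2}+4\textstyle\sum_iP_i/\sum_iD_i>0,
\]
and let $\omega_\pm=(\omega^*\pm\sqrt\Delta)/2$. Normalize with $\omega_+$ instead of $\omega^*$. Since
\[
\omega(\omega-\omega^*)=(\omega-\omega_+)(\omega-\omega_-)-\omega_+\omega_-,
\]
we obtain \eqref{net} with $p_i$ proportional to $P_i+D_i\omega_+\omega_-$, and with $g$ replaced by
\[
\tilde g(w)=(w-1)(w-\nu),\qquad \nu=\omega_-/\omega_+\in(-1,1).
\]
Here $\sum_ip_i=0$, so $U$ depends only on the differences $\delta_i-\delta_n$. We read the Hessian assumption, $W_c$, $c_u$ and convergence in these variables, and leave $K$ unchanged. The next result replaces the unspecified neighborhood in \cite[Theorem 1]{M17} by a definite set.

\begin{corollary}
Let $\nu_0=\max(\nu,0)$. Theorem \ref{th:net}(i) holds for the islanded network if $w_i>0$ is replaced by $w_i>\nu_0$, and \eqref{Lambda} by
\[
\Lambda_i(w)=K(\nu_0)+\int_{\nu_0}^w\frac{d_i\,g\,\tilde g}{q_i+d_i\,\tilde g}\,\mathrm dz,
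\]
with value $\infty$ if the denominator is nonpositive somewhere in $(\nu_0,w]$.
\end{corollary}
\begin{proof}
While all $w_j>\nu_0$, we have $\dot H=-\sum_jd_j(w_j-1)\tilde g(w_j)$, and every term is nonpositive. Also $g\tilde g\ge0$, and \eqref{dec} holds with $\tilde g$. Hence $H-m_i\Lambda_i$ is again nonincreasing while $\Lambda_i$ is finite. As $\tilde g'(\nu_0)<0$, either $\Lambda_i\equiv\infty$, or the denominator is positive at $\nu_0$ and $\Lambda_i-K\to0$ there. The proof of Theorem \ref{th:net}(i) now applies with $\nu_0$ in place of $0$.
\end{proof}

\section{Synchronous Generator\\ on an Infinite Bus}
In the second scenario we return to \eqref{smib}, with arbitrary $m,d>0$ and $0<p<1$.

\subsection{Arcs and a Symmetry}
Multiplying the vector field by $w$ preserves the oriented orbits in $w>0$ and gives the smooth system
\begin{equation}\label{desing}
\frac{\mathrm d\delta}{\mathrm d\tau}=g(w),\qquad
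m\frac{\mathrm dw}{\mathrm d\tau}=-f(\delta)-d\,g(w).
\end{equation}
Both $f$ and $g$ are invariant under
\[
\sigma(\delta,w)=(\pi-\delta,\,1-w).
\]
Hence $\sigma$ maps orbits to orbits and reverses time, despite the damping.

Modulo $2\pi$, the equilibria of \eqref{desing} are the sink $E=(\db,1)$, the saddle $S=(\du,1)$, the saddle $F=\sigma S=(\db,0)$, and the source $\sigma E=(\du,0)$. We write $S_-=(\dl,1)$. The stable and unstable separatrices of $S$ have slopes $\lambda_-<0<\lambda_+$, which are the roots of $m\lambda^2+d\lambda=\cos\db$. Both slopes decrease strictly with $d$.

An \emph{upper} or \emph{lower arc} is a maximal solution $w=\phi(\delta)$ of
\begin{equation}\label{arc}
m\phi'=-d-f/g(\phi)
\end{equation}
with values in $(1,\infty)$ or $(0,1)$, respectively. Solutions of \eqref{smib} move to the right on upper arcs and to the left on lower arcs. Distinct arcs do not meet, and along an arc
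\begin{equation}\label{arcK}
m\,(K\circ\phi)'=-f-d\,g(\phi),\qquad H'=-d\,g(\phi).
\end{equation}
We use three elementary properties.

\emph{(A1) At a finite end of its domain, an arc has an endpoint on $w=0$ or $w=1$. Lower arcs have bounded domains.} Indeed, $|g|\le C(1+K)$ for a constant $C$, so $K\circ\phi$ and $\phi$ have finite limits, and maximality gives the first claim. On a lower arc, the bounded function $mK(\phi)-\cos\delta$ has derivative at least $p$.

\emph{(A2) On $w=1$, left endpoints have $f\le0$ and right endpoints have $f\ge0$. On $w=0$ the signs are reversed.} Indeed, $m(K\circ\phi)'\to-f$ at an endpoint, while $K\circ\phi$ tends to $0$ from above or to $1/6$ from below.

\emph{(A3) An upper or lower arc is determined by its left endpoint, and also by its right endpoint, unless that point is a sink or a source. A source is never a left endpoint.} This follows from uniqueness for \eqref{desing} and the stable manifold theorem.

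A solution whose arc terminates on $w=0$ stalls, since $\dot\delta\to-1$. An upper arc \emph{passes over} a point if its domain contains the angle of that point. A solution \emph{runs} if it eventually follows an upper arc whose domain is unbounded to the right.

\subsection{Two Damping Thresholds}
Let $\Gamma$ be the lower arc with left endpoint $F$. Solutions on or below $\Gamma$ stall, so the first question is whether $\Gamma$ reaches nominal speed. Write $x_+=\max(x,0)$.

\begin{theorem}\label{th:stall}
There is a number $d_s=d_s(m,p)\ge0$ such that the right endpoint of $\Gamma$ is

(a) a point $(\beta,1)$ with $\db<\beta<\du$, if $d<d_s$;

(b) the saddle $S$, if $d=d_s$;

(c) a point $(b,0)$ with $\du\le b<\db+2\pi$, if $d>d_s$.

\noindent We have $d_s>0$ if and only if $m<6c_u$. With $\kappa=3/\sqrt8<1.061$,
\begin{equation}\label{ds}
\begin{aligned}
4q\Big(1-\frac{\kappa m}{6c_u}\Big)&\le4q-\frac{m}{\sqrt{8q}}\\
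&\le d_s\le4q\Big(1-\frac{m}{6c_u}\Big)_+ .
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Let $\chi$ be the lower arc through $(\frac\pi2,\frac12)$. This point is fixed by $\sigma$, so $\sigma\chi=\chi$. By (A2), exactly one of the following holds:

(a$'$) $\chi$ has a right endpoint $(b,1)$ with $b<\du$;

(b$'$) $\chi$ has the right endpoint $S$;

(c$'$) $\chi$ is defined on $[\frac\pi2,\du)$, with limit below $1$ at $\du$.

\emph{Relation to $\Gamma$.} In case (a$'$), $\chi$ joins $(\pi-b,0)$ to $(b,1)$, and $\pi-b>\db$. The arc $\Gamma$ can neither cross $\chi$ nor end on $w=0$ before $\du$, so its endpoint is as in (a). In case (b$'$), $\chi$ joins $F$ to $S$ and equals $\Gamma$.

In case (c$'$), the arc $\sigma\Gamma$ has right endpoint $S$ and lies above $\chi$, whose limit at $\db$ is positive. On $\sigma\Gamma$ we have $H\le c_u<U(\dl)$. By (A2), its left endpoint is therefore $(a,1)$ with $\dl<a\le\db$. Applying $\sigma$ gives the endpoint in (c).

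\emph{The threshold.} Let $d$ vary in $[0,\infty)$. Case (a$'$) is an open condition, because \eqref{desing} is transversal to $w=1$ at $(b,1)$. Case (c$'$) is open too, since by \eqref{arcK} it holds exactly when $H>c_u$ at some point of $\chi$ over $[\frac\pi2,\du)$.

To the right of $\frac\pi2$, $\chi$ decreases strictly with $d$, by \eqref{arc}. Two values $d_1<d_2$ cannot both give (b$'$), since $\lambda_+(d_1)>\lambda_+(d_2)$ would reverse this order near $S$. So if $d_2$ gives (a$'$) or (b$'$), every smaller $d$ gives (a$'$). For $d>4q$ the slope \eqref{arc} is negative on $w=\frac12$, and (c$'$) holds.

Thus the supremum $d_s$ of the values giving (a$'$), taken as $0$ if there are none, has properties (a)--(c). If $m<6c_u$ and $d=0$, then $H\equiv\frac12c_u+\frac m{12}<c_u$ on $\chi$. This forces (a$'$), and hence $d_s>0$.

\emph{The lower bound.} On $[\frac\pi2,\du]$ define
\[
\psi(\delta)=\frac12+\frac1{\sqrt{2q}}\sin\frac{\delta-\pi/2}{2}.
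\]
This function is strictly concave, increases from $\frac12$ to $1$, and satisfies
\begin{equation}\label{psi}
-g(\psi)=\psi(1-\psi)=f/(4q).
\end{equation}
Put $s=(4q-d)/m$. By \eqref{arc}, $\chi'=s$ where $\chi=\psi$, and $\chi'>s$ where $\chi>\psi$.

Suppose $\chi>\psi$ somewhere, and let $\delta_1$ be the last earlier point of equality. Then $s\ge\psi'(\delta_1)$, so by concavity $\chi-\psi$ keeps increasing after $\delta_1$. As $\chi<1=\psi(\du)$, case (a$'$) holds. This applies whenever $s>\psi'(\frac\pi2)=1/\sqrt{8q}$. Hence $d_s\ge4q-m/\sqrt{8q}$.

\emph{The upper bound.} Let $d=d_s>0$. Then (b$'$) holds, so $\chi\le\psi$ by the last paragraph. Also $\chi\ge\frac12$ on $[\frac\pi2,\du)$. Indeed, the slope $(4f-d)/m$ on $w=\frac12$ is strictly decreasing there, so $\chi$ could not return after dropping below $\frac12$. Thus $-g(\chi)\ge-g(\psi)$. Integrating $H'$ and using \eqref{psi},
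\[
\frac{c_u}2-\frac m{12}=-d_s\int_{\pi/2}^{\du}g(\chi)\ge\frac{d_s}{4q}\,\frac{c_u}2 .
\]
This is the upper bound, and it shows that $d_s>0$ requires $m<6c_u$.

Finally, the substitution $\sin\frac{\delta-\pi/2}2=x\sqrt{q/2}$ gives
\[
\frac{c_u}{q^{3/2}}=\sqrt2\int_{-1}^1\frac{1-x^2}{\sqrt{1-qx^2/2}}\,\mathrm dx .
\]
The right side increases with $q$ and equals $2$ at $q=1$. So $c_u\le2q^{3/2}$, which is the first inequality in \eqref{ds}.
\end{proof}

The second threshold is the analogue of Tricomi's \cite{T}. Denote by $\Phi_x$ the upper arc with right endpoint $(x,1)$, and by $\Psi_x$ the lower arc with left endpoint $(x,1)$. The former exists if $f(x)>0$, the latter if $f(x)<0$, and both exist at saddles.

\begin{lemma}\label{l:run}
There is a number $d_r=d_r(m,p)>0$ with the following properties. If $d>d_r$, no solution runs. If $d\le d_r$, every solution on an upper arc passing over $S_-$ runs. If $d<d_r$, there is exactly one $2\pi$-periodic upper arc, and it attracts all running solutions.
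\end{lemma}
\begin{proof}
Define $G(K(w))=g(w)$ for $w\ge1$, and $G=0$ on $(-\infty,0]$. On $[\dl,\du]$ consider
\begin{equation}\label{k}
mk'=-f-d\,G(k),\qquad k(\dl)=0 .
\end{equation}
The right side is continuous, and nonincreasing in $k$ and $d$. So the solution is unique, and it is continuous and nonincreasing in $d$.

Let $\Theta$ be the upper arc with left endpoint $S_-$. Then $k=K\circ\Theta$ up to the next zero of $k$. That zero is at least $\db$, and $k<0$ after it. Thus $\Theta$ passes over $S$, ends at $S$, or ends earlier, according as $N(d):=k(\du)$ is positive, zero, or negative.

We have $N(0)=2\pi p/m>0$. Since $d\,G(k)\le2$ throughout, $k(\db)\to0$ as $d\to\infty$, and $mN\le mk(\db)-c_u$ is eventually negative. Two zeros $d_1<d_2$ of $N$ would give $\Theta_1\ge\Theta_2$, contradicting $\lambda_-(d_2)<\lambda_-(d_1)$. Let $d_r$ be the unique zero.

If $d\le d_r$, an arc passing over $S_-$ lies above $\Theta$. By (A3) it passes over $S$, and by induction over all later saddles.

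If $d<d_r$, let $\mathcal P:k(\dl)\mapsto k(\du)$ be the period map of the equation in \eqref{k} on $[0,\infty)$. It is nondecreasing, has $\mathcal P(0)>0$, and maps $[0,R]$ into itself for all large $R$. It strictly reduces distances, as $G$ is strictly increasing on $[0,\infty)$. Hence it has a unique fixed point, which attracts all its orbits. This gives the periodic arc.

If $d>d_r$, then $\Phi_{\du}$ lies above $\Theta$ and passes over $S_-$. A running arc, translated by any sufficiently large multiple of $2\pi$ to the left, lies above $\Phi_{\du}$ on $[\dl,\du)$. Over each such period, $mK$ changes along it by at most
\[
2\pi p-d\int_{\dl}^{\du}g(\Phi_{\du})=-mK(\Phi_{\du}(\dl))<0 .
\]
This contradicts $K\ge0$.
\end{proof}

\subsection{The Exact Region of Attraction}
Let $\beta$ be as in Theorem \ref{th:stall}(a) if $d<d_s$, and let $\beta=\du$ otherwise. Let $\alpha=\dl$ if $\Phi_\beta$ passes over $S_-$. Otherwise let $(\alpha,1)$ be the left endpoint of $\Phi_\beta$. By \eqref{arcK} and (A2),
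\[
\dl\le\alpha<\db<\beta\le\du,\qquad U(\alpha)>U(\beta).
\]

\begin{lemma}\label{l:line}
Let $\dl<x<\du$. The solution starting at $(x,1)$ converges to $E$ if $\alpha<x<\beta$, and stalls if $x\ge\beta$. If $x\le\alpha$, it converges to $S$, runs, or reaches a point $(b,1)$ with $\beta\le b<\du$.
\end{lemma}
\begin{proof}
If $\db<x<\beta$, the solution follows a lower arc above $\Gamma$. By (A2) and (A3), it tends to $E$ or reaches $\delta=\db$ with $0<w<1$. In the latter case $H<\min(c_u,m/6)$ there, and Theorem \ref{th:net} applies. If $\alpha<x<\db$, it follows an upper arc below $\Phi_\beta$. This arc terminates in $[\db,\beta)\times\{1\}$, so the solution again converges to $E$.

If $x\ge\beta$, its lower arc cannot return to $w=1$ to the right of $\db$. It terminates on $w=0$ or continues on or below $\Gamma$, so the solution stalls.

If $x\le\alpha$, its upper arc $\phi$ lies on or above $\Phi_\beta$. So $\phi$ terminates in $[\beta,\du]\times\{1\}$ or passes over $S$. In the latter case it is defined at $x+2\pi$, by (A2). Then $\phi(\cdot+2\pi)$ lies above $\phi$, which rules out a finite right endpoint.
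\end{proof}

Extend each arc by zero outside its domain, and put $\hat\Gamma(\delta)=\sum_{j\ge0}\Gamma(\delta-2\pi j)$. By Theorem \ref{th:stall}, the summands have disjoint supports. Define
\[
\ell(\delta)=\begin{cases}
\Phi_{\dl}(\delta),&\delta<\alpha,\\
1,&\delta=\alpha,\\
\max\big(\Psi_\alpha(\delta),\hat\Gamma(\delta)\big),&\delta>\alpha,
\end{cases}
\]
\[
u(\delta)=\begin{cases}
\Phi_\beta(\delta),&\delta<\beta,\\
0,&\delta\ge\beta,\ d\le d_s,\\
1,&\delta=\beta,\ d>d_s,\\
\Psi_\beta(\delta),&\delta>\beta,\ d>d_s .
\end{cases}
\]

\begin{theorem}\label{th:exact}
For all $m,d>0$ and $0<p<1$, a solution of \eqref{smib} exists for all $t\ge0$ and converges to $E$ if and only if it starts in
\[
\mathcal R=\{(\delta,w):\ \ell(\delta)<w<u(\delta)\}.
\]
\end{theorem}
\begin{proof}
We first record two facts about the boundary curves.

Suppose $\Phi_\beta$ passes over $S_-$. Then so does $\Phi_{\du}\ge\Phi_\beta$, and both lie above $\Phi_{\dl}=\Phi_{\du}(\cdot+2\pi)$. This rules out a finite left endpoint for $\Phi_{\du}$, and hence for all three arcs. So either $\ell\ge1$ on $(-\infty,\alpha]$, or $\Phi_\beta$ does not pass over $S_-$ and $u=0$ there.

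Next, $\Psi_\alpha$ and $\Psi_{\du}$ have their right endpoints on $w=0$. Indeed, a right endpoint $(b,1)$ of $\Psi_\alpha$ would satisfy $b\ge\db$ and $U(b)>U(\alpha)>U(\beta)$. For $\beta=\du$ this contradicts $U\le c_u$ on $[\db,\infty)$. For $\beta<\du$ it gives $b>\beta$, so $\Psi_\alpha$ would cross $\Gamma$. The bound $U\le c_u$ also settles $\Psi_{\du}$. Hence $\ell$ and $u$ are continuous on $(\alpha,\beta)$, and on $(\alpha,\infty)$ if $d>d_s$.

By Lemma \ref{l:line} and periodicity, the points of $w=1$ attracted to $E$ form the segment $I=(\alpha,\beta)\times\{1\}$. This is also the intersection of $\mathcal R$ with that line. It remains to show that a point off the line lies in $\mathcal R$ exactly when its arc terminates in $I$.

\emph{Upper arcs.} A point with $w>1$ lies in $\mathcal R$ exactly when it is below $\Phi_\beta$ and, if $\delta<\dl$, above $\Phi_{\dl}$. Its arc cannot meet these curves or share their right endpoints, so it terminates in $I$. Conversely, an upper arc terminating in $I$ stays below $\Phi_\beta$. If it passes over $S_-$, it also stays above $\Phi_{\dl}$.

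\emph{Lower arcs.} A lower arc with left endpoint in $I$ lies between $\ell$ and $u$ near that endpoint, and it cannot meet their graphs. If $d>d_s$, it therefore stays between them. If $d\le d_s$, it does so on $(\alpha,\beta)$, and its domain cannot contain $\beta$, since $\Gamma\to1$ there.

Conversely, follow the arc of a point of $\mathcal R$ with $w<1$ to the left. It stays between $\ell$ and $u$. Since $\ell\to1$ as $\delta\downarrow\alpha$, its left endpoint has an angle $a\ge\alpha$, and (A3) excludes $a=\alpha$.

Suppose this endpoint is on $w=0$. By (A2), $a-2\pi j\in[\db,\du]$ for some $j\ge0$. Property (A3) excludes both ends of this interval. Its interior is excluded because $\hat\Gamma(a)>0$ there; recall that $a<\beta$ if $d\le d_s$. So the endpoint is $(a,1)$. If $d>d_s$, then $a>\beta$ is excluded by $u(a)<1$, and $a=\beta$ by (A3). Hence $(a,1)\in I$.
\end{proof}

\begin{theorem}\label{th:global}
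Let $m,d>0$ and $0<p<1$. Every solution of \eqref{smib} stalls, runs, or converges to an equilibrium. Moreover:

(i) No solution with $w(0)\ge1$ stalls if and only if $d\ge d_s$.

(ii) Almost every solution with $w(0)\ge1$ converges to $E$ modulo $2\pi$ if and only if $d\ge d_s$ and $d>d_r$.
\end{theorem}
\begin{proof}
The first claim follows from (A1) for solutions that never meet $w=1$, and from Lemma \ref{l:line} for the others. If $d\ge d_s$, then $\beta=\du$, and by Lemma \ref{l:line} no solution meeting $w=1$ stalls. If $d<d_s$, all solutions crossing $(\beta,\du)\times\{1\}$ stall, and they fill an open subset of $\{w>1\}$. This proves (i).

If $d\le d_r$, an open subset of $\{w>1\}$ runs, by Lemma \ref{l:run}. If $d\ge d_s$ and $d>d_r$, every solution with $w(0)\ge1$ converges to an equilibrium. Those converging to saddles lie on countably many curves. This proves (ii).
\end{proof}

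\begin{remark}
Some restriction on $w(0)$ is unavoidable, since the points below $\Gamma$ stall for all parameters. Note also that $\mathcal R$ is bounded when $d\le d_r$, because $\Phi_\beta$ then cannot pass over $S_-$.
\end{remark}

\subsection{Comparison with the Conventional Model}
The conventional model \eqref{conv} has a unique damping $d_r^0$ at which an upper arc joins $S_-$ to $S$, and almost all its solutions converge to $E$ modulo $2\pi$ when $d>d_r^0$ \cite{T,A}. The value $d_r^0$ is the zero of $N$ for \eqref{k} with $G(k)=\sqrt{2k_+}$.

We also consider a severe fault. The machine starts at $E$, and $\sin\delta$ is replaced by $\mu\sin\delta$, with $0\le\mu<p$, for a time $T$. The \emph{critical clearing time} is the number $T_c$ such that the machine returns to $E$ exactly when $T<T_c$. We write $T_c^0(d)$ for that of \eqref{conv}. Define $\hat w>1$ and $\hat\rho=\rho(\hat w)$ by
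\[
mK(\hat w)=c_u+2\pi p,\qquad \rho(w)=w\sqrt{3/(2w+1)} .
\]

\begin{theorem}\label{th:comp}
For all $m>0$ and $0<p<1$,
\begin{equation}\label{dr}
d_r^0/\hat\rho<d_r<d_r^0\le2\sqrt m\,\sin(\db/2).
\end{equation}
If $d\ge d_s$ and $0\le\mu<p$, the critical clearing times exist and
\[
T_c^0(d)<T_c<(\hat w/\hat\rho)\,T_c^0(\hat\rho d).
\]
\end{theorem}
\begin{proof}
On an upper arc of \eqref{smib}, $y=\sqrt{2K(w)}$ obeys
\begin{equation}\label{y}
myy'=-f-e(\delta)\,y,\qquad e=d\,\rho(w).
\end{equation}
Here $\rho$ is increasing and $\rho(1)=1$. The conventional model gives \eqref{y} with $y=w-1$ and $e=d$. Let $y_1,y_2$ be positive solutions for dampings $0<e_1<e_2$. We use two comparisons.

(C1) If both vanish at the same left endpoint, then $y_1\ge y_2$. Indeed, $y_2^2-y_1^2$ decreases wherever it is positive. This holds for any $f$.

(C2) If both vanish at the right endpoint of an interval $[x,\du)$ with $x\ge\db$, then $y_1<y_2$ on it. Indeed, wherever $y_1\ge y_2$,
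\[
m(y_1-y_2)'=f\,(1/y_2-1/y_1)+e_2-e_1>0,
\]
so the difference could not tend to zero.

By (C1) and (C2), two arcs joining $S_-$ to $S$ cannot have strictly ordered dampings. On the connecting arc of \eqref{smib} we have $mK\le H<U(\dl)$, so $d_r<e<\hat\rho d_r$. Hence $d_r<d_r^0<\hat\rho d_r$.

The last bound in \eqref{dr} is classical \cite{H}. To check it, put $x=(\delta-\dl)/2$ and $k=\frac2m\sin^2x$. Then
\[
mk'+f+d\sqrt{2k}=2\sin x\Big(\frac d{\sqrt m}+\cos x-\cos(x-\db)\Big).
\]
For $d=2\sqrt m\sin(\db/2)$ this is nonnegative. So $k$ is a supersolution vanishing at both ends, and $N\le0$.

During the fault, $f$ is replaced by a negative function, and the orbit is an upper arc over $(\db,\infty)$. By Theorem \ref{th:exact}, the machine returns to $E$ exactly when the fault is cleared below $\Phi_{\du}$. The corresponding fact for \eqref{conv} follows from the decrease of its energy $V$. At any intersection of the two curves the faulted one has the larger slope, since $(1-\mu)\sin\delta>0$. So they cross at exactly one angle $\delta_c\in(\db,\du)$, and
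\[
T_c=\int_{\db}^{\delta_c}\frac{\mathrm d\delta}{w-1}
\]
along the faulted orbit. The same holds for \eqref{conv}, with an angle $\delta_c^0(d)$.

On the faulted orbit up to $\du$ we have $mK\le\pi p$, so $w<\hat w$. The same bound holds for $\Phi_{\du}$ on $[\delta_c,\du)$, where it decreases. Thus $d<e<\hat\rho d$ on both curves. Apply (C1) to the faulted orbits and (C2) to the separatrices. At $\delta_c$, the conventional orbit with damping $d$ has already crossed its separatrix, and the one with damping $\hat\rho d$ has not. Hence $\delta_c^0(d)<\delta_c<\delta_c^0(\hat\rho d)$. Together with (C1) and $(\hat\rho/\hat w)y<w-1<y$, this gives the bounds on $T_c$.
\end{proof}

Theorems \ref{th:stall}, \ref{th:global} and \ref{th:comp} combine into a closed-form test.

\begin{corollary}
Almost every solution of \eqref{smib} with $w(0)\ge1$ converges to $E$ modulo $2\pi$ if
\[
\frac m{6c_u}+\frac d{4q}\ge1\quad\text{and}\quad d\ge2\sqrt m\,\sin\frac{\db}2 .
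\]
The conclusion fails if $\dfrac{\kappa m}{6c_u}+\dfrac d{4q}<1$.
\end{corollary}

\section{Examples}
The numbers below come from the formulas above. We take $p=1/2$, so that $\db=\pi/6$ and $c_u=\sqrt3-\pi/3\approx0.685$.

\subsection{SMIB: Large Inertia}
The parameters used in \cite{M16} give $m\approx14212$ and $d\approx7.54$, so $d_s=0$. At nominal speed, Theorem \ref{th:net} certifies all angles in $[\pi/6,5\pi/6)$, whereas $\Omega_0$ stops at $\pi/2$.

Here $\hat w<1.024$, so $\hat\rho<1.016$ and $\hat w/\hat\rho<1.008$. The conventional model thus overestimates $d_r$ by less than $1.6\%$, and it underestimates the clearing time of severe faults. Integrating \eqref{k} gives $mN\ge2\pi(p-d\,g(\hat w))>0$, so $d<d_r$. Hence $\mathcal R$ is bounded and coexists with a unique out-of-step cycle.

\subsection{SMIB: Very Small Inertia}
For $m=1$, \eqref{ds} gives $1.5\le d_s\le1.514$, and \eqref{dr} gives $d_r<d_r^0<0.52$. At $d=1.2$ both assumptions of \cite{M16} hold, and the conventional model is almost globally stable. The improved model nevertheless stalls from an open set of states above nominal speed. At $d=1.52$ almost all states above nominal speed resynchronize.

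\section{Conclusion and Future Work}
We have determined the region of attraction of the improved SMIB model for all positive inertias and dampings and all $0<P_m<\gamma$. Its global behavior is governed by a threshold for running solutions, which lies below the conventional one, and a threshold for stall, which is positive only for very small inertia. For lossless networks we obtained inner estimates, and, in the presence of an infinite bus, the optimal energy level. Exact regions for networks, as well as line losses and voltage dynamics, remain to be studied.

\end{document}
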